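# HOW MUCH CAN MORE VARIABLE DEMAND SAVE IN AN INVENTORY MODEL WITH SETUP COSTS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a setup cost $K$, a mean preserving spread of the demand can lower the optimal cost of an inventory system. We determine by how much. If the demand $X$ of one period is replaced by a more variable demand $Y$, the supremum of the possible savings is exactly $K$ times the least probability of $\{Y<X\}$ in a martingale coupling. Two ingredients are a duality theorem for $K$-convex functions and a converse of Scarf's theorem. We then show that the value functions of joint replenishment models, and of multi-echelon models with setup costs at every stage, satisfy Jensen's inequality up to a number of setups that does not depend on the horizon. In the joint replenishment and serial cases we find the best constants.

**Key words.** Convex order, $K$-convexity, martingale couplings, joint replenishment, multi-echelon inventory, sensitivity analysis.

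**AMS subject classification.** Primary: 90B05, 90C31, 90C40; Secondary: 60E15, 49Q22.

## 1 Introduction.

Müller (1997) proves that the value of a Markov decision process is monotone in the transition law, with respect to the integral stochastic order generated by a suitable class containing the value functions. For inventory control with a setup cost, the natural class is that of the $K$-convex functions of Scarf (1960). Müller observes that the order generated by this class is equality, and therefore gives only a continuity theorem for that model. Monotonicity does fail: demand that arrives in lumps needs fewer setups than steady demand, and can be cheaper to serve.

We ask how badly it fails. The $K$-convex functions form a convex set but not a cone, and an integral order sees only the cone they span. The set itself defines a numerical quantity, and we identify it as $K\kappa(P,Q)$, where $\kappa(P,Q)$ is the least probability of a downward move in a martingale with marginals $P$ and $Q$. This number is exactly the supremum of the savings obtainable by replacing $P$ by $Q$ in one period.

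The question makes equal sense for several items or echelons, but there no substitute for Scarf's theorem seems to be available. Johnson (1967) and Kalin (1980) obtain structured policies for multi-item models under special assumptions. Gallego and Sethi (2005) define $K$-convexity in $\mathbb R^d$ and study its properties. Clark and Scarf (1960) solve serial systems in which only the top stage has a setup cost. Perera and Sethi (2023) survey the field. We know of no earlier convexity property, uniform in the horizon, for stochastic joint replenishment or for serial systems with setup costs at all stages. We prove one for both by constructing policies directly. For joint replenishment, the Gallego–Sethi property turns out to fail for the actual setup cost and to hold for its additive majorant.

Earlier work on variability includes Song, Zhang, Hou and Wang (2010), who study lead time and demand uncertainty under $(r,q)$ policies. Our duality theorem belongs to the theory of martingale transport, see Strassen (1965) and Beiglböck, Henry-Labordère and Penkner (2013). The closest result is that of Ciosmak (2020): one dual function suffices for continuous costs that vanish on the diagonal and satisfy a martingale triangle inequality. Our cost is discontinuous, and its dual functions are precisely Scarf's.

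Section 2 describes the models, and Section 3 treats $\kappa$. The Jensen inequalities, the comparison theorem and its converse are proved in Section 4. Section 5 applies them to a single item, to joint replenishment and to serial systems.

## 2 The Inventory Model.

Subscripts $\nu$ denote periods and superscripts denote coordinates. We write $x_+:=\max\{x,0\}$ and $x_-:=(-x)_+$. The words increasing and decreasing are used in the weak sense.

**Definition 2.1** *An inventory model with $d$ stocks and horizon $N$ has the following data.*

1. *A state space $S\subset\mathbb R^d$ and a restriction set $D\subset\{(s,a)\in S\times S: a\ge s\}$, containing the graph of a Borel map on $S$. Here $s$ and $a$ are the stock levels before and after ordering.*
2. *Independent demands $X_1,\dots,X_N\in\mathbb R^d_+$ with distributions $P_1,\dots,P_N$ of finite mean. Action $a$ in period $\nu$ leads to the state $a-X_\nu$.*
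3. *A setup cost $K(I)$, paid for the set $I=I(s,a):=\{i:a^i>s^i\}$. The set function $K$ is increasing and subadditive, with $K(\emptyset)=0$. We put $K_i:=K(\{i\})$.*
4. *End-of-period costs $h_\nu(s)=\sum_i h^i_\nu(s^i)$, nonnegative on $S$, with each $h^i_\nu$ convex and Lipschitz. They are called* **proportional** *if $h^i_\nu(x)=c^i_\nu x_++b^i_\nu x_-$ with $c^i_\nu,b^i_\nu\ge0$.*
5. *A discount factor $\beta\in(0,1]$.*

We consider two types of model.

**(J) Joint replenishment.** Here $S=\mathbb R^d$ and $D=\{(s,a):a\ge s\}$. For $d=1$ this is Scarf's model, and we write $K$ for $K_1$.

**(E) Echelon systems.** Here $K(I)=\sum_{i\in I}K_i$, and all coordinates of $X_\nu$ are equal. The set $S$ is defined by inequalities of the form $s^i\le s^j$. Likewise, $D$ is defined by inequalities each of which compares two of the $2d$ coordinates of $(s,a)$.

The main example of type (E) is the **serial system**, with $S=\{s^1\le\dots\le s^d\}$ and the supply constraints $a^i\le s^{i+1}$, $i<d$. Assembly systems have one such constraint for each supplier of a stage. Longer lead times are modelled by additional coordinates with $K_i=0$ and $a^i=s^{i+1}$.

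Let $V_\nu(s)$ be the optimal expected cost of periods $\nu,\dots,N$, with $V_{N+1}:=0$. We write $V_\nu^P$ to display the demand distributions. The costs are nonnegative and Borel, so the following facts hold by Bertsekas and Shreve (1978), Chapter 8, with measurability understood as universal measurability. The functions $V_\nu$ are measurable and satisfy

$$V_\nu(s)=\inf_{a:(s,a)\in D}\Big\{K(I(s,a))+E\big[h_\nu(a-X_\nu)+\beta V_{\nu+1}(a-X_\nu)\big]\Big\}.\tag{2.1}$$

Measurable $\varepsilon$-minimizers exist, and dependence on the history does not lower the optimal cost. Moreover, $V_\nu$ has at most linear growth, since an admissible action remains admissible when its coordinates are cut off at $\max_i s^i$.

It will be convenient to use the cumulative supplies $y_\nu:=a_\nu+X_1+\dots+X_{\nu-1}$. A **plan from $s$** is a sequence $y_0=s,y_1,\dots,y_N$, where $y_\nu$ is a measurable function of $X_1,\dots,X_{\nu-1}$ and $(y_{\nu-1},y_\nu)\in D$. Then $V_1(s)$ is the infimum, over all plans from $s$, of the expectation of

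$$\sum_{\nu=1}^N\beta^{\nu-1}\Big[K(I(y_{\nu-1},y_\nu))+h_\nu(y_\nu-X_1-\dots-X_\nu)\Big].\tag{2.2}$$

## 3 K-convex Functions and Martingale Couplings.

A function $f:\mathbb R\to\mathbb R$ is **$K$-convex** if

$$f(\lambda x+(1-\lambda)z)\le\lambda f(x)+(1-\lambda)(f(z)+K)$$

for all $x\le z$ and $\lambda\in[0,1]$. Equivalently,

$$\frac{f(y)-f(x)}{y-x}\le\frac{f(z)+K-f(y)}{z-y},\qquad x<y<z.\tag{3.1}$$

Let $\mathfrak K$ be the set of Lipschitz $1$-convex functions.

All distributions below have finite mean. We write $P\le_cQ$ if $\int f\,dP\le\int f\,dQ$ for all convex $f$. A **martingale coupling** of $P$ and $Q$ is a pair $X\sim P$, $Y\sim Q$ with $E[Y|X]=X$. By Strassen (1965), distributions on $\mathbb R^d$ have such a coupling if and only if $P\le_cQ$.

**Definition 3.1** *For distributions $P,Q$ on $\mathbb R$, let $\kappa(P,Q)$ be the infimum of $\Pr(Y<X)$ over all martingale couplings, with $\inf\emptyset:=\infty$.*

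The minus signs in the next theorem appear because demand is subtracted from stock. The proof uses the conjugacy argument familiar from Gozlan, Roberto, Samson and Tetali (2017).

**Theorem 3.2** *For all $P$ and $Q$,*

$$\kappa(P,Q)=\sup_{f\in\mathfrak K}\Big\{\int f(-x)\,P(dx)-\int f(-x)\,Q(dx)\Big\}.$$

Proof. Let $P',Q'$ be the images of $P,Q$ under $x\mapsto-x$. For a distribution $R$, let $\varphi(R)$ be the infimum of $\Pr(Y>X)$ over the martingale couplings of $P'$ and $R$. We must show that $\varphi(Q')=\sup_{f\in\mathfrak K}\int f\,d(P'-Q')$.

For $f\in\mathfrak K$, the function $p(x):=\inf_{z>x}(f(z)+1-f(x))/(z-x)$ is bounded and measurable. Its definition and (3.1) give

$$f(x)+p(x)(y-x)\le f(y)+1_{\{y>x\}},\qquad x,y\in\mathbb R.$$

Integrating with respect to a martingale coupling proves "$\ge$".

For the converse, give the space of finite signed measures with finite first absolute moment the weak topology generated by the Lipschitz functions. The probability measures form a closed convex subset, on which this topology is that of the Kantorovich metric. Extend $\varphi$ by $\infty$ outside this subset. Then $\varphi$ is convex, and $\varphi(P')=0$.

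It is also lower semicontinuous. Indeed, if $R_n\to R$, any sequence of martingale couplings of $P'$ and $R_n$ is tight and uniformly integrable. Its weak limit points are therefore martingale couplings of $P'$ and $R$, and the set $\{y>x\}$ is open.

Fix a real $\gamma<\varphi(Q')$. By the Fenchel–Moreau theorem there is a function $v$ with a finite Lipschitz constant $L$ such that

$$\varphi(R)+\int v\,dR\ \ge\ \gamma+\int v\,dQ'\qquad\text{for all }R.\tag{3.2}$$

Define

$$f(x):=\inf_\xi\{Ev(x+\xi)+\Pr(\xi>0)\},$$

where $\xi$ runs through the finitely valued random variables with mean zero. Then $f\le v$, and $f$ is either $L$-Lipschitz or identically $-\infty$.

Let $X\sim P'$, and take a finitely valued Borel function $\psi$ with $E|X-\psi(X)|$ small. Given $X$, choose $\xi$ nearly optimal at the point $\psi(X)$, and apply (3.2) to the law of $X+\xi$. This excludes $f\equiv-\infty$ and gives, in the limit,

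$$\int f\,dP'\ge\gamma+\int v\,dQ'\ge\gamma+\int f\,dQ'.$$

It remains to show that $f$ is $1$-convex. Let $x<y<z$ with $y=\lambda x+(1-\lambda)z$, and let $\xi,\xi'$ be admissible. Let $\eta$ be the mixture of $x+\xi-y$ and $z+\xi'-y$ with weights $\lambda$ and $1-\lambda$. Then $E\eta=0$ and $\Pr(\eta>0)\le\lambda\Pr(\xi>0)+1-\lambda$. Using $\eta$ at the point $y$ and minimizing over $\xi,\xi'$ gives $f(y)\le\lambda f(x)+(1-\lambda)(f(z)+1)$. □

Let $F_P$ be the distribution function of $P$, and let $\sigma(P,Q):=\sup_A|P(A)-Q(A)|$. The condition in part c) below is essentially the dispersion assumption of Hobson and Klimmek (2015), who also leave the common mass in place.

**Lemma 3.3** *Let $P\le_cQ$.*

*a) On $\mathbb R^d$ there is a martingale coupling with $\Pr(X\ne Y)=\sigma(P,Q)$.*

*b) On $\mathbb R$ we have $\ \sup_t(F_Q(t)-F_P(t))\le\kappa(P,Q)\le\sigma(P,Q)$.*

*c) The first inequality in b) is an equality if there is an interval $J$ such that, as measures, $P\ge Q$ on $J$ and $P\le Q$ off $J$.*

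Proof. Assume $P\ne Q$. The measures $(P-Q)_+$ and $(Q-P)_+$ are mutually singular, have mass $\sigma(P,Q)$ and are in convex order. Couple them by Strassen's theorem, and put the common part of $P$ and $Q$ on the diagonal. This proves a) and the upper bound in b). The lower bound follows from $\Pr(Y<X)\ge\Pr(Y\le t<X)\ge F_Q(t)-F_P(t)$.

In case c), let $H$ be the half-line to the left of $J$. The coupling just constructed has $\Pr(Y<X)=Q(H)-P(H)$, which is at most $\sup_t(F_Q(t)-F_P(t))$. □

**Remark:** By b), $\kappa(P,Q)=0$ forces $F_Q\le F_P$ with equal means, and hence $P=Q$. This is Müller's observation that the $K$-convex order is trivial.

**Example 3.1.** a) Let $P$ and $Q$ be uniform on concentric intervals of lengths $\ell\le\ell'$. Then $\kappa(P,Q)=(1-\ell/\ell')/2$.

b) Let $P$ be uniform on $\{1,3,\dots,2m-1\}$, and obtain $Q$ by adding an independent symmetric sign. For even $t$ we have $E(Y-t)_+=E(X-t)_+$, so no martingale coupling crosses an even integer. Hence $\kappa(P,Q)=1/2$, although the Kolmogorov distance is only $1/(2m)$.

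## 4 Main results.

For a model of type (E), let $r_i(s)$ be the number of distinct values among $s^1,\dots,s^d$ that are at least $s^i$, and put

$$C:=\max_{s\in S}\sum_{i=1}^d r_i(s)K_i\ \le\ d\sum_{i=1}^dK_i .$$

**Theorem 4.1** *Let $V$ be any of the value functions $V_\nu$, and let $Z$ be an integrable $S$-valued random vector with mean $z$.*

*a) In a model of type (J),*
$$V(z)\le EV(Z)+\sum_{i=1}^dK_i\Pr(Z^i>z^i).$$

*b) In a model of type (E),*
$$V(z)\le EV(Z)+C\,\Pr(Z\ne z).$$

Without setup costs one would average good plans from the different values of $Z$. But the average orders whenever any one of these plans does. Instead, we let a system starting in $z$ draw a fictitious initial state $Z$ and follow the corresponding plan, except that it sometimes rests at one of the levels $z^i$. The following operator decides when it rests.

Fix $\lambda\in\mathbb R$ and a probability space $\Omega$ carrying a random variable $U:\Omega\to(0,2)$ with continuous distribution function. For a bounded random variable $W$ with $EW>\lambda$, define

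$$\theta(W):=\min\big\{t\in[0,2]:E[(W-\lambda)_+1_{\{U\le t\}}]\ge E(W-\lambda)_-\big\},$$

$$T_\lambda W:=\lambda+(W-\lambda)_+1_{\{U>\theta(W)\}}.$$

Put $T_\lambda W:=\lambda$ if $EW=\lambda$, and $T_\lambda W:=2\lambda-T_\lambda(2\lambda-W)$ if $EW<\lambda$.

This operator collapses part of the mass to its barycentre, so it is a fusion in the sense of Elton and Hill (1992). Its essential additional property is b) below.

**Lemma 4.2** *The operator $T=T_\lambda$ has the following properties.*

*a) $TW\in\{W,\lambda\}$ at every point of $\Omega$.*

*b) If $W\le W'$ everywhere, then $TW\le TW'$ everywhere.*

*c) $ETW=EW$, and $Eh(TW)\le Eh(W)$ for all convex $h$.*

*d) If $W>\lambda$ everywhere, then $TW=W$.*

Proof. Part a) is immediate, and in d) we have $\theta(W)=0$.

If both means in b) exceed $\lambda$, then $\theta(W')\le\theta(W)$, which gives the claim. The case of two means below $\lambda$ is symmetric. In the remaining case $TW\le\lambda\le TW'$.

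For c), suppose $EW>\lambda$. The left side of the inequality defining $\theta(W)$ is continuous in $t$ and vanishes at $0$. So equality holds at $\theta(W)$, and $ETW=EW$. The same identity holds for $EW<\lambda$ by symmetry, and trivially for $EW=\lambda$. By a) it follows that $E[(W-\lambda)1_B]=0$ for $B:=\{TW=\lambda\}$. Now apply Jensen's inequality on $B$. □

Proof of Theorem 4.1. We may take $V=V_1$. In b) it suffices to prove $V(z)\le EV(Z)+C$, since this can be applied to the conditional law of $Z$ given $Z\ne z$, which also has mean $z$.

The mean of an integrable random vector lies in the convex hull of its range. Apply this to the vector consisting of $Z$, $V(Z)$ and the indicators of $\{Z^i>z^i\}$. We may thus assume that $Z$ has finitely many values, each of positive probability.

Choose an $\varepsilon$-optimal plan from each value of $Z$. Let $\Omega$ carry $Z$ and an independent variable $U$, uniform on $(0,1)$, both independent of the demands. **For each fixed demand sequence**, the chosen plans define bounded random variables $y^i_\nu$ on $\Omega$, with $y_0=Z$. We apply operators of the above kind to them, taking expectations over $\Omega$ only, and call the results $\tilde y^i_\nu$.

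Then $\tilde y_\nu$ depends only on $\omega\in\Omega$ and $X_1,\dots,X_{\nu-1}$. The dependence is measurable, since $\{\theta\le t\}$ is given by an inequality between two expectations. By Lemma 4.2 c), the average over $\Omega$ of the terms $h_\nu$ in (2.2) does not increase. Two things remain to be checked:

- For every $\omega$, the sequence $\tilde y$ is a plan from $z$, so that its expected cost is at least $V(z)$.
- The setup costs rise on average by at most the asserted amount.

The theorem then follows by Fubini's theorem and $\varepsilon\downarrow0$.

a) Put $\tilde y^i_\nu:=T_{z^i}y^i_\nu$, where the operator for item $i$ is built from

$$U^i:=U+1_{\{Z^i\le z^i\}}.$$

Then $\tilde y_0=z$, and $\tilde y_\nu$ is increasing in $\nu$ by Lemma 4.2 b). So $\tilde y$ is a plan from $z$.

Say that item $i$ has an *extra order* in period $\nu$ if $\tilde y^i_\nu>\tilde y^i_{\nu-1}$ but $y^i_\nu=y^i_{\nu-1}$. Once $\tilde y^i$ has left the level $z^i$, it coincides with $y^i$. Hence each item has at most one extra order.

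We claim that on $\{Z^i\le z^i\}$ we have $\tilde y^i_\nu=\max\{z^i,y^i_\nu\}$ for all $\nu$, so that item $i$ has no extra order there. If $Ey^i_\nu=z^i$, then $y^i_\nu=Z^i$ and the claim is clear. Otherwise $Ey^i_\nu>z^i$, and $y^i_\nu\ge Z^i$ gives

$$E[(y^i_\nu-z^i)_+1_{\{U^i\le1\}}]\ge E(Z^i-z^i)_+=E(Z^i-z^i)_-\ge E(y^i_\nu-z^i)_-.$$

Thus $\theta(y^i_\nu)\le1$, whereas $U^i>1$ on $\{Z^i\le z^i\}$. This proves the claim.

For any sets $I,\tilde I$ we have $K(\tilde I)\le K(I)+\sum_{i\in\tilde I\setminus I}K_i$. The total setup cost therefore rises by at most $\sum_iK_i1_{\{Z^i>z^i\}}$.

b) Let $\lambda_1>\dots>\lambda_k$ be the distinct coordinates of $z$. Build all operators from $U$, and put

$$\tilde y^i_\nu:=T_{\lambda_k}\cdots T_{\lambda_1}y^i_\nu .$$

Every constraint on a plan compares two of the variables $y^i_\nu$, and all of these are transformed by the same increasing operator. Hence all constraints are preserved.

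Consider stock $i$. The operators preserve means, so $T_{z^i}$ turns its initial level into the constant $z^i$. Its whole path is then at least $z^i$, and by Lemma 4.2 d) the later operators leave it unchanged. Thus $\tilde y$ is a plan from $z$, and at most $r_i(z)$ operators affect stock $i$.

We show that each operator raises the discounted setup cost of stock $i$ by at most $K_i$. At a fixed $\omega$, let $u_0\le\dots\le u_N$ be its path before $T_\lambda$ is applied, and $u'_0\le\dots\le u'_N$ the path afterwards. If $u'$ never equals $\lambda$, then $u'=u$. Otherwise $u'_\nu=\lambda$ exactly on an interval $j\le\nu<l$, and $u'_\nu=u_\nu$ elsewhere.

Outside the periods $j,\dots,l$ the two paths order at the same times. Within them, $u'$ can order only in periods $j$ and $l$. If it orders in both, then $u_{j-1}<\lambda<u_l$. So $u$ has an order in one of the periods $j,\dots,l$, and since $\beta\le1$ this order costs at least as much as that of $u'$ in period $l$. At most one setup is left unpaid.

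Altogether the setup cost rises by at most $\sum_ir_i(z)K_i\le C$. □

**Remarks:** 1. For $d=1$ and two-point $Z$, part a) is Scarf's theorem that $V$ is $K$-convex. Here it is obtained without induction and without $(s,S)$-policies.

2. Let $\operatorname{conv}V$ be the largest convex minorant of $V$. Then $V-\operatorname{conv}V$ is at most $\sum_iK_i$ in case (J), and at most $C$ in case (E).

3. The construction treats each demand sequence separately. It therefore also applies to the optimal cost over plans when demands are dependent over time.

We can now bound the saving from variability.

**Theorem 4.3** *Let two models differ only in their demand distributions, with $P_\nu\le_cQ_\nu$ for all $\nu$. In case (J), let*

$$\delta_\nu:=\inf\sum_{i=1}^dK_i\Pr(Y^i<X^i),$$

*the infimum being over the martingale couplings of $P_\nu$ and $Q_\nu$. In case (E), let $\delta_\nu:=C\,\sigma(P_\nu,Q_\nu)$. Then*

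$$V^P_1(s)\le V^Q_1(s)+\sum_{\nu=1}^{N-1}\beta^\nu\delta_\nu,\qquad s\in S.\tag{4.1}$$

*Moreover, let the policy $\pi$ consist of $\varepsilon$-minimizers in (2.1) for the model with demands $Q_\nu$. Then its cost $V^P_{1\pi}(s)$ under the demands $P_\nu$ exceeds the right side of (4.1) by at most $N\varepsilon$.*

Proof. Let $a\in S$, and let $(X,Y)$ be a martingale coupling of $P_\nu$ and $Q_\nu$. Conditionally on $X$, apply Theorem 4.1 to $Z=a-Y$, whose mean is $a-X$. Minimize over couplings in case (J), and use Lemma 3.3 a) in case (E). This gives

$$\int V^Q_{\nu+1}(a-x)\,P_\nu(dx)\le\int V^Q_{\nu+1}(a-x)\,Q_\nu(dx)+\delta_\nu .$$

For the convex function $h_\nu$ the same inequality holds without $\delta_\nu$. Backward induction now yields $V^P_{\nu\pi}\le V^Q_\nu+\eta_\nu$, where $\eta_N=\varepsilon$ and $\eta_\nu=\varepsilon+\beta(\delta_\nu+\eta_{\nu+1})$. This proves the second assertion, and $\varepsilon\downarrow0$ gives the first. □

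To see that nothing has been lost, we need a converse of Scarf's theorem. Up to affine functions, every interpolated $K$-convex function is the value function of a deterministic lot-sizing problem. The problem is that of Wagner and Whitin (1958), with backlogging.

**Theorem 4.4** *Let $f$ be $K$-convex and $0=t_0<\dots<t_m$. Put*

$$q_j:=\frac{f(t_j)-f(t_{j-1})}{t_j-t_{j-1}}\quad(1\le j\le m),\qquad p_j:=\min_{k>j}\frac{f(t_k)+K-f(t_j)}{t_k-t_j}\quad(0\le j<m),$$

*and $p_m:=p_{m-1}$. Let $g$ interpolate $f$ linearly between the $t_j$, with slope $p_0$ to the left of $t_0$ and slope $p_m$ to the right of $t_m$. Then*

$$c_j:=p_j-p_{j-1}\ge0,\qquad b_j:=p_{j-1}-q_j\ge0 .$$

*The single-item model with $m$ periods, setup cost $K$, $\beta=1$, demands $t_j-t_{j-1}$ and costs $h_j(x)=c_jx_++b_jx_-$ has the value function*

$$V_1(s)=g(s)-p_0s+\text{const}.$$

Proof. For $j=m$ the signs are clear. For $j<m$, (3.1) gives $q_j\le p_j$. In the definition of $p_{j-1}$, the quotient with $k=j$ is at least $q_j$. Each quotient with $k>j$ is a weighted mean of $q_j$ and the corresponding quotient for $p_j$. Hence $q_j\le p_{j-1}\le p_j$.

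Let $w_j(y):=V_j(y-t_{j-1})$ and $G_j(y):=h_j(y-t_j)+w_{j+1}(y)$. Then (2.1) reads

$$w_j(y)=\min\Big\{G_j(y),\ K+\inf_{y'\ge y}G_j(y')\Big\}.\tag{4.2}$$

We prove by backward induction that $w_j$ is constant on $(-\infty,t_{j-1}]$ and equals $g(y)-p_{j-1}y+\text{const}$ on $[t_{j-1},\infty)$. This holds for $w_{m+1}=0$.

Assume it for $w_{j+1}$. Comparing slopes shows that $G_j(y)=g(y)-p_{j-1}y+\text{const}$ for $y\ge t_{j-1}$. Also, $G_j$ decreases on $(-\infty,t_j]$ and increases on $[t_m,\infty)$, so it attains its minimum at some $t_k$ with $k\ge j$. The definition of $p_{j-1}$ therefore says that

$$G_j(t_{j-1})=K+\min G_j .$$

By (4.2), $w_j=G_j(t_{j-1})$ on $(-\infty,t_{j-1}]$ and $w_j=G_j$ on $[t_{j-1},t_j]$.

For $y'\ge y\ge t_j$ we have $h_j(y-t_j)\le h_j(y'-t_j)$. We also have $w_{j+1}(y)\le K+w_{j+1}(y')$, by (4.2) for $j+1$ or trivially if $j=m$. Thus $w_j=G_j$ on $[t_j,\infty)$ as well. This completes the induction. □

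The next theorem answers the question in the title. For $d=1$ its product assumption is no restriction.

**Theorem 4.5** *Fix a setup cost function with all $K_i>0$. Let $P=P^1\otimes\dots\otimes P^d$ and $Q=Q^1\otimes\dots\otimes Q^d$ be distributions on $\mathbb R^d_+$ with the same mean. Consider all pairs of models of type (J) with this setup cost that have first-period demand distributions $P$ and $Q$ and otherwise agree. Then*

$$\sup\big(V_1^P(s)-V_1^Q(s)\big)=\sum_{i=1}^dK_i\,\kappa(P^i,Q^i),$$

*where the supremum is over these pairs and all initial states. It is unchanged if we admit only $\beta=1$, proportional costs and deterministic demands after the first period.*

Proof. For "$\le$" we may assume that the right side is finite. A product of martingale couplings is a martingale coupling. So Theorem 4.3 applies, with $\delta_1\le\sum_iK_i\kappa(P^i,Q^i)$ and $\delta_\nu=0$ for $\nu\ge2$.

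For "$\ge$", take $f^i\in K_i\mathfrak K$, $i=1,\dots,d$, with a common Lipschitz constant $L$, and put $M:=2(L+\max_iK_i)$. For $n\in\mathbb N$ consider the grid consisting of $\pm(n+1)$ and the multiples of $1/n$ in $[-n,n]$. Translate the grid and $f^i$ to the right by $n+1$. Let $w^i$ be the value function of the lot-sizing model given by Theorem 4.4 with setup cost $K_i$.

The outer grid intervals have length one, so $|p_0|,|p_m|\le L+K_i$. Hence $w^i$ is $M$-Lipschitz. It is also constant on $(-\infty,0]$, and therefore

$$\hat w^i(y):=w^i(y)+My_+$$

is increasing. Furthermore, $x\mapsto\hat w^i(x+n+1)$ is the sum of an affine function and a $2M$-Lipschitz function $f^i_n$ that agrees with $f^i$ on the original grid.

Now build a $d$-item model with $\beta=1$, in which the first period is followed by $d$ consecutive blocks. In block $i$, item $i$ has the demands and costs of its lot-sizing model. In the period just before block $i$, it has the cost function $x\mapsto Mx_+$. All other $h^i_\nu$, and all other demands after the first period, are zero.

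Consider any plan from $s$, and let $u^i\ge s^i-X_1^i$ be the stock of item $i$ at the start of block $i$. An order containing item $i$ costs at least $K_i$, and the blocks are disjoint. So the total cost is at least

$$\sum_i\hat w^i(u^i)\ge\sum_i\hat w^i(s^i-X^i_1).$$

This bound is attained by ordering each item only in its own block, and optimally there. Hence

$$V_1(s)=\sum_{i=1}^dE\,\hat w^i(s^i-X^i_1).\tag{4.3}$$

Take $s^i=n+1$. The affine parts cancel because the means agree, and we obtain

$$V^P_1(s)-V^Q_1(s)=\sum_{i=1}^d\int f^i_n(-x)\,(P^i-Q^i)(dx).$$

As $n\to\infty$, dominated convergence replaces $f_n^i$ by $f^i$. Theorem 3.2 completes the proof. □

**Remarks:** 1. For one item and equal means, the possible saving is bounded if and only if $P\le_cQ$. In that case it is at most one setup cost.

2. For items with dependent demands, the same proof gives the lower bound in terms of the marginals, while Theorem 4.3 gives the upper bound $\delta_1$. We do not determine the exact value in that case, nor when several periods are changed at once.

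## 5 Applications.

### A. A Single Item.

Consider the model of Müller (1997), Section 5, with i.i.d. demands and $h_\nu(x)=c_1x_++c_2x_-$. For $\beta=1$, his Theorem 5.3 bounds $|V_1^P-V_1^Q|$ by $\max\{c_1,c_2\}\,N(N+1)/2$ times the Kantorovich distance. Theorem 4.3 supplies the missing comparison theorem.

**Theorem 5.1** *If $P\le_cQ$, then for all $c_1,c_2\ge0$ and all $s$,*

$$V_1^P(s)\le V_1^Q(s)+K\,\kappa(P,Q)\sum_{\nu=1}^{N-1}\beta^\nu .$$

This bound is one-sided. In return it is independent of $c_1,c_2$ and at most linear in $N$. Under the condition of Lemma 3.3 c), it can be read off from the distribution functions.

**Example 5.1.** Linear growth in $N$ does occur with stationary data. Let $K=c_1=3$ and $c_2=\beta=1$. Let $P$ be the point mass at $1$, and let $Q$ put mass $q<1$ at $1/q$ and the rest at $0$. Then $\kappa(P,Q)=1-q$.

Always ordering up to zero shows that $V_1^Q(0)\le(1+3q)N$. Under $P$, consider $m$ consecutive periods with no order after the first. Their holding and backorder cost is minimized at integer stock levels. At the integers, $h_\nu$ takes the values $0$ and $1$ once each and is otherwise at least $2$, so this cost is at least $2m-3$. Adding the setups gives $V_1^P(0)\ge2N-3$.

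The saving is thus at least $(1-3q)N-3$, compared with the bound $3(1-q)(N-1)$.

### B. Joint Replenishment.

Following Gallego and Sethi (2005), call $f:\mathbb R^d\to\mathbb R$ **$\hat K$-convex**, for a nonnegative set function $\hat K$, if

$$f(\lambda x+(1-\lambda)z)\le\lambda f(x)+(1-\lambda)\big(f(z)+\hat K(I(x,z))\big),\qquad x\le z,\ \lambda\in[0,1].$$

We can say exactly when this property is guaranteed.

**Theorem 5.2** *Fix a setup cost function $K$. The value functions of all models of type (J) with this setup cost are $\hat K$-convex if and only if $\hat K(I)\ge\sum_{i\in I}K_i$ for all $I$.*

Proof. Sufficiency is Theorem 4.1 a) for two-point distributions.

For necessity, use (4.3) with $X_1=0$, $n=1$ and $f^i(x)=K_i\min\{1,(1-x)_+\}$. This function decreases and has range $[0,K_i]$, so it is $K_i$-convex. Its values at $-1,0,1$ are $K_i,K_i,0$. Up to a translation and an affine function, $V_1(x)=\sum_if^i(x^i)$ on $\{-1,0,1\}^d$. The defining inequality with $x=-1_I$, $z=1_I$ and $\lambda=1/2$ gives $\sum_{i\in I}K_i\le\hat K(I)$. □

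In the usual case, $K(I)=k_0+\sum_{i\in I}k_i$ for $I\ne\emptyset$. The major setup cost $k_0$ must then be counted once for each item in $I$, and this suffices for every horizon.

**Remark:** Separability of $h_\nu$ cannot be dropped from Theorem 4.1. Take $d=2$, $\beta=1$, no demand, $K(I)=1$ for $I\neq\emptyset$, and

$$h_\nu(s)=N\big(|s^1-\nu s^2|+\nu\,(s^2)_+\big).$$

This function is convex and increases in $s^2\ge0$, so ordering item 2 from a state $(0,t)$ with $t\ge0$ is useless. For $t\ge1$, a period without an order of item 1 causes an additional cost of at least $N$. Hence $V_1(0,t)=N+tN\sum_\nu\nu$ for $t\ge1$, while $V_1(0,0)=0$. Midpoint convexity at $(0,1)$ fails by $N/2$.

### C. Serial Systems.

In the serial system $r_i(s)\le d-i+1$, with equality when the coordinates are distinct. The resulting constant is quadratic in $d$ for equal setup costs, and it is the right one.

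**Theorem 5.3** *Fix $K_1,\dots,K_d$. Over all serial systems with these setup costs and all states,*

$$\sup\big(V_1-\operatorname{conv}V_1\big)=C=\sum_{i=1}^d(d-i+1)K_i .$$

*In particular, the constant in Theorem 4.1 b) cannot be lowered for serial systems.*

Proof. Theorem 4.1 b) gives "$\le$". For the converse take $N=d$, $\beta=1$, no demand, and $h_\nu(s)=2C\,(s^1)_-$. Put $z^i:=i-d-1$ and $B:=Cd(d-1)$.

For $t\ge1$, the sequence $y^i_\nu=t\min\{i+\nu-d-1,0\}$ is a plan from $tz$. Stage $i$ orders $d-i+1$ times, and the backlog in period $\nu$ is $t(d-\nu)$. Hence $V_1(tz)\le C+tB$. Clearly $V_1(0)=0$.

We claim that $V_1(z)\ge C+B$. For any plan from $z$, the supply constraints give $y^i_\nu\le z^{i+\nu}$ whenever $i+\nu\le d$. So the backlog in period $\nu$ is at least $d-\nu$, and these unavoidable backlogs cost $B$. If $y^1_\nu\le\nu-d-\frac12$ for some $\nu$, there is a further backorder cost of at least $C$. Otherwise, for $1\le\nu\le d-i+1$,

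$$y^i_\nu\ \ge\ y^1_{\nu+i-1}\ >\ \nu+i-d-\tfrac32\ >\ z^{\nu+i-1}\ \ge\ y^i_{\nu-1}.$$

Then stage $i$ orders at least $d-i+1$ times, and the setups cost at least $C$. This proves the claim.

Finally, let $Z=tz$ with probability $1/t$ and $Z=0$ otherwise. Then $EZ=z$ and $V_1(z)-EV_1(Z)\ge C(1-1/t)$. Let $t\to\infty$. □

**Remark:** By Theorem 4.3, a mean preserving spread from $P$ to $Q$ in one period saves at most $C\,\sigma(P,Q)$ in a serial system, whatever the horizon and the holding and backorder costs. Demand moves all echelon stocks by the same amount, so Theorem 5.3 does not settle whether $C$ is also the best constant in that comparison.
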